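# A short proof of the optimality gap bound in multi-stage stochastic capacity planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the approximation guarantee of Huang and Ahmed for multi-stage capacity planning on a finite scenario tree. Whenever the linear relaxation has an optimal solution, their algorithm exceeds the optimal cost by at most the first-stage price of one unit of each resource. The published proof combines total unimodularity with repeated use of linear programming duality. We use neither. We round up the cumulative capacities of an optimal fractional solution, and obtain the bound from a single feasible direction at that solution. The same argument yields their lower bound on the value of multi-stage stochastic programming, for non-negative utilization coefficients. It also shows that the rounded plan solves the single-resource integer programs in their algorithm exactly.

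**Key words:** multi-stage stochastic programming, capacity planning, rounding, analysis of algorithms.

## 1 Introduction

In capacity planning, indivisible resources such as machines or generators are bought over time to serve an uncertain demand (cf. Luss (1982), Swaminathan (2000)). A multi-stage model lets each purchase depend on what has been observed so far. It therefore has integer variables at every node of a scenario tree, and one would like to know how much is lost by solving its linear programming (LP) relaxation and repairing the solution.

Following work of Ahmed and Sahinidis (2003) on fixed-charge costs, Huang and Ahmed (2009) answered this question for integer purchases with linear costs. Their main theorem (Theorem 6) states that an LP-based algorithm has optimality gap at most $\sum_i a_{i1}$, where $a_{i1}$ is the price of resource $i$ at the root of the tree. The same error term appears in their lower bound on the value of multi-stage stochastic programming (Theorem 4). Both proofs first show that a single-resource subproblem has a totally unimodular matrix. They then dualize it with rounded and with unrounded demands, bound the difference by a third program, and dualize back.

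Taghavi and Huang (2015) use the same tools for networks with several sources of capacity. Zou et al. (2018) and Basciftci et al. (2024) develop related bounds for partially adaptive policies. The work closest to ours is that of Yu and Shen (2024), who solve the subproblem of a risk-averse model in closed form by rounding up running maxima of the capacity requirements. Their model charges maintenance on installed capacity, so cost increases with each cumulative capacity. With one-time acquisition prices this monotonicity can fail, since holding more capacity now may replace a more expensive purchase later.

We show that rounding up works for arbitrary prices, provided it is applied to the cumulative capacities of an *optimal* LP solution. The idea is that one can always step slightly away from the rounded plan while adding a matching fraction of a unit at the root, and at an optimum this step cannot save money. The complete proof of the gap bound consists of the short proofs of Theorems 1 and 3 below, which rely on no other result.

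Perturbing an optimal solution is a standard device. That thresholds of optimal solutions solve discrete problems under order constraints is also known, from the theory of closure problems (cf. Picard (1976), Hochbaum and Queyranne (2003)), and our Theorem 4 is in that spirit. The model, the algorithm and the bounds are due to Huang and Ahmed. Our contribution is the argument and the explicit solution it provides, neither of which we have seen elsewhere for this model.

## 2 Model development

### 2.1 The stochastic programs

Let $\mathcal T$ be a finite scenario tree with root $1$ and stages $\mathcal S_1,\dots,\mathcal S_T$, the last of which is the set of leaves. Write $n^-$ for the parent of node $n$ and $\mathcal P(n)$ for the path from the root to $n$. Node $n$ has probability $p_n>0$, where $p_1=1$ and the probability of a non-leaf node is the sum of those of its children.

There are $I$ resources, $J$ tasks and $K$ products. The data at node $n$ are acquisition prices $a_n\in\mathbb R^I$, allocation costs $b_n\in\mathbb R^J$, demands $d_n\in\mathbb R^K$, and matrices $A_n\in\mathbb R^{I\times J}$ and $B_n\in\mathbb R^{K\times J}$.

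A *plan* is a family $x=(x_n)_{n\in\mathcal T}$ of vectors in $\mathbb R^I$, with components $x_{in}$. The corresponding capital letter always denotes its cumulative capacities:
$$X_n=\sum_{m\in\mathcal P(n)}x_m,\qquad\text{so that}\qquad x_n=X_n-X_{n^-},$$
with the convention $X_{1^-}=0$. Inequalities and ceilings of vectors are taken componentwise. The expected acquisition and allocation costs are the linear functions
$$C(x)=\sum_{n\in\mathcal T}p_n a_n^\top x_n,\qquad D(y)=\sum_{n\in\mathcal T}p_n b_n^\top y_n .$$
The multi-stage problem is
$$
\begin{aligned}
\min\quad & f(x,y)=C(x)+D(y)\\
\text{s.t.}\quad & A_ny_n\le X_n,\quad B_ny_n\ge d_n &&\forall\, n\in\mathcal T,\\
& x_n\in\mathbb Z^I_+,\quad y_n\in\mathbb R^J_+ &&\forall\, n\in\mathcal T.
\end{aligned}\tag{1}
$$
The two-stage problem adds the requirement that $x_m=x_n$ whenever $m$ and $n$ lie in the same stage. We denote the optimal values of (1), of its LP relaxation, and of the two-stage problem by $v^{MS}$, $v^{LP}$ and $v^{TS}$.

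Throughout, we assume that the LP relaxation of (1) has an optimal solution, as the algorithm of Huang and Ahmed requires. This forces $a_n\ge0$ for all $n$, because additional purchases never destroy feasibility.

### 2.2 Rounding the cumulative capacities

For a plan $x$, let $\hat x$ be the plan whose cumulative capacities are $\lceil X_n\rceil$, that is,
$$\hat x_n=\lceil X_n\rceil-\lceil X_{n^-}\rceil .$$
The rounded plan buys nothing where the original plan buys nothing:
$$x_{in}=0\quad\Longrightarrow\quad \hat x_{in}=0. \tag{2}$$

**THEOREM 1** *If $(x,y)$ is any optimal solution of the LP relaxation of (1), then $(\hat x,y)$ is feasible for (1), and*
$$f(\hat x,y)\le v^{LP}+\sum_{i=1}^I a_{i1}.$$

**PROOF.** Since $X_n\ge X_{n^-}$, the plan $\hat x$ is non-negative and integral. Also $\lceil X_n\rceil\ge X_n\ge A_ny_n$, so $(\hat x,y)$ is feasible.

Let $e$ be the plan that buys one unit of each resource at the root and nothing else, and put
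$$h=x+e-\hat x .$$
Its cumulative capacities satisfy $H_{in}=X_{in}+1-\lceil X_{in}\rceil\ge0$. By (2), $h_{in}\ge 0$ wherever $x_{in}=0$. Hence, for small $\epsilon>0$, the plan $x+\epsilon h$ is non-negative and provides at least as much capacity as $x$ at every node. Thus $(x+\epsilon h,y)$ is feasible for the relaxation, and optimality of $(x,y)$ gives $C(h)\ge0$. That is,
$$C(\hat x)\le C(x)+C(e)=C(x)+\sum_{i=1}^I a_{i1}.$$
Adding $D(y)$ to both sides completes the proof. □

The optimality of $(x,y)$ is essential. On a path with two nodes and prices $1$ and $L$, the plan $x=(1,\tfrac12)$ rounds to $\hat x=(1,1)$ at an extra cost of $L/2$, which can be arbitrarily large.

## 3 Value of multi-stage stochastic programming

The value of multi-stage stochastic programming is $\mathrm{VMS}=v^{TS}-v^{MS}$. We now derive Theorem 4 of Huang and Ahmed. The two elementary cost estimates in the proof are theirs, and Theorem 1 replaces their integrality and duality argument.

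**THEOREM 2** *Let $(x,y)$ be an optimal solution of the LP relaxation of the two-stage problem. For each resource $i$, put $\delta_{in}=\max\{0,[A_ny_n]_i\}$ and*
$$\delta_i^*=\max_{n\in\mathcal T}\delta_{in},\qquad \bar\delta_i=\sum_{n\in\mathcal S_T}p_n\max_{m\in\mathcal P(n)}\delta_{im},\qquad a_i^*=\max_{n\in\mathcal T}a_{in},\qquad a_{i*}=\min_{n\in\mathcal T}a_{in}.$$
*Then*
$$\mathrm{VMS}\ge\sum_{i=1}^I\left(a_{i*}\delta_i^*-a_i^*\bar\delta_i\right)-\sum_{i=1}^I a_{i1}.$$

**PROOF.** The probability of a node is the total probability of the leaves below it. Hence every plan $z$ satisfies
$$\sum_{n\in\mathcal T}p_nz_{in}=\sum_{n\in\mathcal S_T}p_nZ_{in}. \tag{3}$$
In the two-stage plan $x$, all leaves have the same cumulative capacity of resource $i$, and this capacity is at least $\delta_i^*$. By (3),
$$v^{TS}\ge C(x)+D(y)\ge\sum_{i=1}^I a_{i*}\delta_i^*+D(y).$$
Now define $z$ by $Z_{in}=\max_{m\in\mathcal P(n)}\delta_{im}$. Then $z\ge0$, and $(z,y)$ is feasible for the LP relaxation of (1). By Theorem 1 and (3),
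$$v^{MS}-\sum_{i=1}^I a_{i1}\le v^{LP}\le C(z)+D(y)\le\sum_{i=1}^I a_i^*\bar\delta_i+D(y).$$
Subtracting gives the claim. □

For non-negative utilization matrices $A_n$ we have $\delta_{in}=[A_ny_n]_i$, and Theorem 2 is exactly the statement of Huang and Ahmed. Their proof tacitly assumes non-negative requirements, and for general matrices the positive part cannot be omitted. For example, take a two-node path with prices $1$ and $2$, $A_n=-1$, $B_n=b_n=1$ and $d_n=2$. Then $\mathrm{VMS}=0$, while the formula without positive parts gives $1$.

## 4 An approximation algorithm

**Algorithm 1** (Huang and Ahmed (2009))

1. Find an optimal solution $(x^{LP},y^{LP})$ of the LP relaxation of (1). If $x^{LP}$ is integral, return this solution.
2. Find a plan $x^H$ that minimizes $C(z)$ over non-negative integer plans $z$ with $Z_n\ge\lceil A_ny_n^{LP}\rceil$ for all $n$. This problem separates into one integer program per resource.
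3. At each node $n$, find $y_n^H$ that minimizes $b_n^\top y_n$ subject to $A_ny_n\le X_n^H$, $B_ny_n\ge d_n$ and $y_n\ge0$.
4. Return $(x^H,y^H)$.

The minimum in Step 2 exists because prices are non-negative and only finitely many plans need be considered. The programs in Step 3 have the feasible points $y_n^{LP}$. They are bounded, since otherwise the LP relaxation would be unbounded.

## 5 Analysis of the approximation algorithm

### 5.1 The optimality gap

Let $(x^H,y^H)$ denote the output of Algorithm 1, and let $\mathrm{GAP}=f(x^H,y^H)-v^{MS}$. The following is the main theorem of Huang and Ahmed.

**THEOREM 3** *For every choice of optimal solutions in Algorithm 1,*
$$\mathrm{GAP}\le f(x^H,y^H)-v^{LP}\le\sum_{i=1}^I a_{i1}.$$

**PROOF.** The first inequality holds because $v^{LP}\le v^{MS}$. If the algorithm stops in Step 1, the middle term is zero. Otherwise, let $\hat x$ be the rounding of $x^{LP}$. Since $\hat x$ is feasible in Step 2 and $y^{LP}$ is feasible in Step 3,
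$$f(x^H,y^H)=C(x^H)+D(y^H)\le C(\hat x)+D(y^{LP})=f(\hat x,y^{LP}).$$
Now apply Theorem 1. □

Asymptotic optimality (their Corollaries 1 and 2) also follows without duality.

**COROLLARY 1** *Consider instances with a common root price vector $a_1$ and with $T\to\infty$. Then $\mathrm{GAP}/T\to0$. Suppose in addition that $b_n\ge0$ for all $n$, and that there are constants $\epsilon_1,\epsilon_2>0$, common to all instances, such that at every node $n$:*

*(i) some product $k_n$ has demand $[d_n]_{k_n}\ge\epsilon_1$; and*

*(ii) $[b_n]_j\ge\epsilon_2[B_n]_{kj}$ whenever $[B_n]_{kj}>0$.*

*Then*
$$\frac{\mathrm{GAP}}{v^{MS}}\le\frac{\sum_{i=1}^I a_{i1}}{\epsilon_1\epsilon_2T}\longrightarrow0.$$

**PROOF.** The first claim is immediate from Theorem 3. Since $b_n\ge 0$, the inequality in (ii) holds for all $k$ and $j$. Every feasible allocation therefore satisfies
$$b_n^\top y_n\ge\epsilon_2[B_ny_n]_{k_n}\ge\epsilon_1\epsilon_2 .$$
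As $\sum_n p_n=T$ and acquisition costs are non-negative, $v^{MS}\ge\epsilon_1\epsilon_2T$. Theorem 3 gives the result. □

The hypothesis $b_n\ge0$ is not listed by Huang and Ahmed, but the dual solution in their proof also relies on it.

The constant in Theorem 3 cannot be improved. Take a single node with prices $a_{i1}>0$, and give each resource $i$ its own product with demand $\eta\in(0,\tfrac12)$. A unit of this product can be made at no allocation cost using one unit of capacity, or outsourced at cost $2a_{i1}$. The relaxation buys $\eta$ units of each resource and outsources nothing, so Algorithm 1 buys one unit of each. The integer optimum outsources everything. Hence $\mathrm{GAP}=(1-2\eta)\sum_i a_{i1}$, which tends to the bound as $\eta\to0$.

### 5.2 Solving the single-resource problems

This subsection is not needed for the results above. Huang and Ahmed carry out Step 2 with a specialized greedy algorithm. A second choice of direction shows that, once Step 1 has been solved exactly, no further optimization is required in Step 2.

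**THEOREM 4** *Let $(x,y)$ be an optimal solution of the LP relaxation of (1). Then $\hat x$ minimizes $C(z)$ over all real plans $z\ge0$ with $Z_n\ge\lceil A_ny_n\rceil$ for all $n$. In particular, $\hat x$ is optimal in Step 2 of Algorithm 1.*

**PROOF.** The plan $\hat x$ is integral and satisfies these constraints. Let $z$ be any plan that satisfies them, and put $g=z-\hat x$. If $x_{in}=0$, then $g_{in}=z_{in}\ge0$ by (2). If $X_{in}=[A_ny_n]_i$, then $G_{in}=Z_{in}-\lceil X_{in}\rceil\ge0$. Thus moving along $g$, with $y$ fixed, violates no constraint that is tight at $(x,y)$. So $(x+\epsilon g,y)$ is feasible for the relaxation for small $\epsilon>0$. Optimality gives $C(g)\ge0$, that is, $C(z)\ge C(\hat x)$. □

Step 2 can therefore be executed in one pass over the tree, using $O(I|\mathcal T|)$ additions, subtractions and ceilings.

## 6 Summary of contributions

We have studied the capacity planning model (1) under the assumption that its LP relaxation has an optimal solution.

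First, we proved the gap bound of Huang and Ahmed at full strength by testing an LP optimum in the single direction $x+e-\hat x$. This removes both total unimodularity and duality from the proof.

Second, we derived from the same estimate their bound on the value of multi-stage stochastic programming, for non-negative utilization coefficients, and their asymptotic guarantees, under the hypotheses of Corollary 1.

Finally, we showed that the constant in the gap bound is best possible for Algorithm 1, and that Step 2 of the algorithm amounts to rounding up the cumulative capacities found in Step 1.
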